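\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\roman*)}

\title{Exact $k$-Sign Consistency Verification of Hankel Matrices\\ via Cyclic Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real matrix is (strictly) $k$-sign consistent if its minors of order $k$ have a common (strict) sign. For finite Hankel matrices, Grussler and Damm gave an efficient sufficient condition for this property. We give a condition for the strict property that is necessary and sufficient and has the same order of cost. For an $M\times N$ Hankel matrix with $k<M\le N$, it consists of $k(M+N-2k)+(k-1)^2+1$ explicit minors and can be checked in $\mathcal{O}(k^2(M+N))$ arithmetic operations. The previously available exact test uses $(k(M-k)+1)(k(N-k)+1)$ minors. If $k\ge2$ and either $M<N$ or $M=N>2k$, the number of distinct minors in our test is within a factor $1+N/M$ of the minimum over all fixed families of $k$-th order minors that certify the property.

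For Hankel matrices of rank at least $k$, the same minors, evaluated along an explicit deformation, decide the non-strict property. We also prove that, for every odd $k$, a circulant matrix is (strictly) $k$-sign consistent if and only if its first $k$ rows are. These characterizations follow from a criterion for general matrices in terms of cyclically consecutive rows and columns.
\end{abstract}

\section{Introduction}

The signs of the minors of a matrix govern how it changes the number of sign alternations of a vector. This principle is the basis of total positivity theory and of its uses in approximation, mechanics and statistics \cite{karlin,pinkus}. In systems theory, a single order of minors is often what matters. A matrix is called \emph{(strictly) $k$-sign consistent} if its minors of order $k$ have a common (strict) sign. Under suitable rank assumptions, this says that vectors with fewer than $k$ sign changes are mapped to vectors of the same kind \cite{grt,weiss}. Hankel, Toeplitz and circulant matrices are of particular interest, since they describe time-invariant systems \cite{grussler,grt}.

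Nothing is assumed about the minors of lower order, so the classical tests by consecutive minors do not apply. Pe\~na \cite{pena} showed that $k(N-k)+1$ minors decide the strict property for a $k\times N$ matrix. Applying this to both rows and columns, Grussler, Roth and Tong \cite[Corollary~1]{grt} obtained an exact test for $M\times N$ matrices with
\begin{equation}\label{eq:old}
(k(M-k)+1)\,(k(N-k)+1)
\end{equation}
minors. For Hankel matrices, Grussler and Damm \cite[Theorem~2]{gd} found a much cheaper certificate. They expand every $k$-minor, with Littlewood--Richardson coefficients, in the maximal minors of the reshaped $k\times(M+N-k)$ Hankel matrix. Sign consistency of the reshaped matrix is therefore sufficient, and the strict version is checked with $k(M+N-2k)+1$ minors in $\mathcal{O}(k^2(M+N))$ operations. The expansion also appears in \cite[Lemma~3.4]{mms2}, and a related formula is due to Bump and Diaconis \cite{bd}. The certificate is necessary for Hankel operators \cite{gd}, and it holds for Toeplitz matrices whose minors of all orders are nonnegative \cite{mms2}. For finite Hankel matrices in general, it is not necessary.

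This paper closes that gap. Let $k<M\le N$. Our main result, Theorem~\ref{thm:main}, states that a real $M\times N$ Hankel matrix is strictly $k$-sign consistent if and only if two groups of minors have a common strict sign: the maximal minors of the reshaped matrix that fit into $N$ consecutive columns, and $(k-1)^2$ minors formed from the four corners of the original matrix. This gives an exact test with only $(k-1)^2$ more minors than the sufficient test of \cite{gd}, and with the same order of complexity. For $k\ge 2$, and if $M<N$ or $M=N>2k$, its size is optimal among fixed families of $k$-minors up to a factor $1+N/M$. A deformation extends the test to the non-strict property. We further show that, for odd $k$, the first $k$ rows of a $T\times T$ circulant matrix decide both the strict and the non-strict property. This was known in the non-strict case for $2k\ge T+1$ \cite{gd}, and for $k=3$ when all entries have one strict sign \cite{grussler}.

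Our method uses continuity in place of an expansion. A matrix with positive maximal minors can lose this property along a path only when a minor on cyclically consecutive indices vanishes. This is a known feature of the positive Grassmannian \cite{postnikov}, and Xie \cite[Section~9]{xie} applies it to rows and columns in a continuity argument for a different problem. We apply it to the segments that join two submatrices differing in one row or column. Minors are affine along such segments, so only the endpoints need to be examined.

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Index Sets \& Sequences}

Let $(a:b):=\{a,\dots,b\}$, which is empty if $a>b$, and let $[n]:=(0:n-1)$. Index sets are always read in increasing order. The $k$-subsets of $[n]$ form the set $\mathcal{I}_{n,k}$, and the \emph{width} of a finite set $I\subset\Z$ is $w(I):=\max I-\min I$. We abbreviate $K\cup\{a,b\}$ by $Kab$.

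For $1\le k<n$, the \emph{cyclic intervals} are the $n$ sets $(t:t+k-1)\bmod n$, and they form the set $\mathcal{C}_{n,k}$. Put
\[
W^n_i:=(0:i-1)\cup(n-k+i:n-1),\qquad i\in[k].
\]
Then $\mathcal{C}_{n,k}$ consists of $n-k+1$ ordinary intervals and the $k-1$ \emph{wrapped} sets $W^n_1,\dots,W^n_{k-1}$.

For a sequence $u=(u_0,\dots,u_{n-1})$ in $\R^k$ and $I\in\mathcal{I}_{n,k}$, let $\Delta_I$ be the determinant of the vectors $u_i$, $i\in I$. We call $\Delta_I$ a \emph{cyclic minor} if $I\in\mathcal{C}_{n,k}$. For $K\in\mathcal{I}_{n,k-1}$, we use the linear form $\phi_K(z):=\det((u_i)_{i\in K},z)$. If $K$ has $k-2$ elements and $a<b<c$ lie outside $K$, the three-term Pl\"ucker relation reads
\begin{equation}\label{eq:plucker}
\Delta_{Kac}\,\phi_{Kb}=\Delta_{Kab}\,\phi_{Kc}+\Delta_{Kbc}\,\phi_{Ka}.
\end{equation}
The \emph{twisted extension} of $u$ to $\Z$ is defined by $u_{t+n}=(-1)^{k-1}u_t$. Moving the first of $k$ vectors to the end multiplies their determinant by $(-1)^{k-1}$. Hence this extension satisfies
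\begin{equation}\label{eq:twist}
\Delta_I=\Delta_{I\bmod n}\qquad\text{for all $k$-sets } I\subset\Z \text{ with } w(I)<n.
\end{equation}

\subsection{Matrices}

Matrices are real unless stated otherwise, and rows and columns are numbered from $0$. We write $X_{(I,J)}$ for a submatrix, with a colon standing for all indices, and $|X|$ for the determinant. An $n\times k$ matrix is identified with the sequence of its rows. The Hankel matrices of a real sequence $g$ are
\[
H^g(M,N):=(g_{i+j})_{i\in[M],\,j\in[N]}.
\]

\begin{defn}
A matrix is \emph{$k$-sign consistent} if its $k$-minors are all nonnegative or all nonpositive. It is \emph{strictly $k$-sign consistent} if, in addition, none of them vanishes.
\end{defn}

\subsection{Total Positivity}

The following facts are known, and we include their short proofs. The first is part of the theory of \cite{postnikov}; its item i) is stated in \cite[Lemma~9.1]{xie}.

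\begin{lem}\label{lem:path}
Consider sequences of $n>k$ vectors in $\R^k$.
\begin{enumerate}
\item If all $\Delta_I$ are nonnegative and the cyclic ones are positive, then all are positive.
\item Let $u(s)$, $s\in[0,1]$, be a continuous path along which the cyclic minors are positive. If all $\Delta_I$ are positive at $s=0$, then they are positive at $s=1$.
\end{enumerate}
\end{lem}

\begin{proof}
i) By \eqref{eq:twist}, it suffices to treat the sets $I\subset\Z$ with $w(I)\le n-2$ in the twisted extension. We use induction on $w(I)$ and, for equal width, on the length of the initial run of consecutive integers in $I$. Intervals are covered by the hypothesis. Otherwise, let $a=\min I$, $c=\max I$, $d=c+1$ and $K=I\setminus\{a,c\}$, and choose $b\in(a:c)\setminus I$. Evaluate \eqref{eq:plucker} at $u_d$. All sets involved have width less than $n$, so
\[
\Delta_I\,\Delta_{Kbd}\ge\Delta_{Kab}\,\Delta_{Kcd}.
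\]
The set $Kab$ has smaller width than $I$. The set $Kcd$ has smaller width if $a+1\notin I$, and otherwise it has the same width and a shorter initial run. Thus the right-hand side is positive and $\Delta_I\neq0$.

ii) The set of $s$ at which all $\Delta_I$ are positive is nonempty and open in $[0,1]$. By i), it is also closed.
\end{proof}

Item ii) of the next lemma is the inductive step of Pe\~na's criterion \cite{pena}.

\begin{lem}\label{lem:append}
Let $u_0,\dots,u_{n-1}\in\R^k$.
\begin{enumerate}
\item If $n\ge k$ and $\Delta_I>0$ whenever $n-1\in I$, then there is $z\in\R^k$ with $\phi_K(z)>0$ for all $K\in\mathcal{I}_{n,k-1}$.
\item If $n>k$, and the minors $\Delta_I$ with $I\subset[n-1]$ or $I\in\{W_0^n,\dots,W_{k-1}^n\}$ have a common strict sign, then all $\Delta_I$ have this sign.
\end{enumerate}
\end{lem}

\begin{proof}
i) Take $z=\sum_{r=0}^{k-1}(-\eta)^r u_{n-1-r}$. Given $K$, let $r$ be minimal with $n-1-r\notin K$. Then $\phi_K(z)=\eta^r\Delta_{K\cup\{n-1-r\}}+\mathcal{O}(\eta^{r+1})$, and the index set contains $n-1$. Hence every sufficiently small $\eta>0$ works.

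ii) After negating one coordinate if necessary, the sign is positive. Apply i) to $u_0,\dots,u_{n-2}$ and move the last vector along the segment from $z$ to $u_{n-1}$. The cyclic minors are affine in the parameter and positive at both ends, so Lemma~\ref{lem:path} applies.
\end{proof}

Fekete's criterion states that if all consecutive minors of order at most $r$ are positive, then so are all minors of order at most $r$ \cite{karlin,pinkus}. We also need a variant of its proof.

\begin{lem}\label{lem:fekete}
Let $k\ge2$ and $X=[Y\;y]\in\R^{n\times k}$, where $Y\in\R^{n\times(k-1)}$ is strictly $(k-1)$-sign consistent. If the consecutive $k$-minors of $X$ are nonnegative and at most one of them vanishes, then all non-consecutive $k$-minors are positive.
\end{lem}

\begin{proof}
For a non-interval $I$, choose $a,b,c,K$ as in the proof of Lemma~\ref{lem:path}. At the last unit vector, the forms in \eqref{eq:plucker} evaluate to $(k-1)$-minors of $Y$. Hence $\Delta_I$ is a combination, with positive coefficients, of the minors on two different sets of smaller width. By induction, both are nonnegative and at most one is zero.
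\end{proof}

\section{Main Results}\label{sec:results}

We first prove a criterion for unstructured matrices and then use the Hankel structure to reduce it.

\subsection{Cyclic Minor Criterion}

\begin{thm}\label{thm:general}
Let $A\in\R^{M\times N}$ and $1\le k<\min\{M,N\}$. Then $A$ is strictly $k$-sign consistent if and only if both of the following hold:
\begin{enumerate}
\item The $MN$ minors $|A_{(I,J)}|$ with $I\in\mathcal{C}_{M,k}$ and $J\in\mathcal{C}_{N,k}$ have a common strict sign.
\item $A_{([k],:)}$ and $A_{(:,[k])}$ are strictly $k$-sign consistent.
\end{enumerate}
\end{thm}

\begin{rem}
By Lemma~\ref{lem:append}, the first $k$ rows are tested by $k(N-k)+1$ minors, of which $N$ already occur in i). The columns are treated likewise. Theorem~\ref{thm:general} therefore lowers \eqref{eq:old} to $MN+(k-1)(M+N-2k-2)$ minors.
\end{rem}

Cyclic minors alone do not control a sequence of vectors. For instance, the vectors $(\cos t\theta,\sin t\theta)$, $t\in[n]$, have positive cyclic minors if $0<\theta<\pi$ and $2\pi<(n-1)\theta<3\pi$, although other minors are negative. The next lemma shows that one sign consistent neighbor rules this out.

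\begin{lem}\label{lem:exchange}
Let $X,X'\in\R^{n\times k}$, $k<n$, have $k-1$ columns in common, in any positions. If $X$ is strictly $k$-sign consistent and the cyclic minors of $X'$ have a common strict sign, then $X'$ is strictly $k$-sign consistent.
\end{lem}

\begin{proof}
By permuting columns and negating the unshared ones if necessary, we may assume that $X=[Y\;x]$, $X'=[Y\;x']$, and that both signs are positive. The cyclic minors of $[Y\;\;(1-s)x+sx']$ are affine in $s$ and positive at $s=0$ and $s=1$. The claim follows from Lemma~\ref{lem:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Necessity is clear. For sufficiency, let $\sigma$ be the sign in i). Successive cyclic intervals have $k-1$ elements in common. Starting from $I=[k]$, Lemma~\ref{lem:exchange} thus shows that $A_{(I,:)}^\transp$ is strictly $k$-sign consistent for each $I\in\mathcal{C}_{M,k}$ in turn. By i), its sign is $\sigma$.

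Consequently, for \emph{every} $J\in\mathcal{I}_{N,k}$, the cyclic minors of $A_{(:,J)}$ have sign $\sigma$. Each $J$ can be reached from $[k]$ by exchanging one element at a time. Applying Lemma~\ref{lem:exchange} along these exchanges shows that all $k$-minors of $A_{(:,J)}$ have sign $\sigma$.
\end{proof}

\subsection{Strict $k$-Sign Consistency of Hankel Matrices}

Let $A=H^g(M,N)$. By transposition, we may assume $M\le N$. The case $k=M$ is covered by \cite{pena}, so let $k<M$. The reshaped matrix $H^g(k,M+N-k)$ has the columns $v_t:=(g_t,\dots,g_{t+k-1})^\transp$, and we denote its maximal minors by
\[
b_J:=\det(v_j)_{j\in J},\qquad J\in\mathcal{I}_{M+N-k,k}.
\]
The minors of $A$ with consecutive rows or consecutive columns are
\begin{equation}\label{eq:shift}
|A_{((s:s+k-1),J)}|=b_{J+s},\qquad |A_{(I,(s:s+k-1))}|=b_{I+s}.
\end{equation}
In particular, every $b_J$ with $w(J)<N$ is a minor of $A$. The certificate of \cite{gd} also constrains the $b_J$ of larger width. We replace all of these by the \emph{corner minors}
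\[
\gamma_{ij}:=|A_{(W^M_i,W^N_j)}|,\qquad i,j\in(1:k-1).
\]

\begin{example}
Let $k=2$, $M=N=3$ and $(g_0,\dots,g_4)=(-c,1,3,1,-c)$ with $c\ge0$. The minors $b_J$ with $w(J)<3$ take the negative values $-3c-1$, $-c-3$ and $-8$. The only other $2$-minor of $A$ is $\gamma_{11}=c^2-9$. Thus $A$ is strictly $2$-sign consistent exactly for $c<3$. The reshaped matrix has the additional minor $b_{\{0,3\}}=c^2-1$, so it certifies this only for $c<1$.
\end{example}

For $t\in(k:M+N-k-1)$ and $i\in[k]$, define
\[
\ell_t:=\max\{0,t-N+1\},\qquad \beta_{t,i}:=b_{(\ell_t:\ell_t+i-1)\,\cup\,(t-k+i+1:t)}.
\]
We call $b_{[k]}$, the $\beta_{t,i}$ and the $\gamma_{ij}$ the \emph{test minors}. Their number is
\begin{equation}\label{eq:nu}
\nu:=k(M+N-2k)+(k-1)^2+1.
\end{equation}

\begin{thm}\label{thm:main}
Let $A=H^g(M,N)$ be real, $1\le k<M\le N$ and $\sigma\in\{-1,1\}$. The following are equivalent:
\begin{enumerate}
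\item All $k$-minors of $A$ have the strict sign $\sigma$.
\item All $b_J$ with $w(J)<N$ and all corner minors have the strict sign $\sigma$.
\item The $\nu$ test minors have the strict sign $\sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
i) $\Rightarrow$ iii). The index sets of $b_{[k]}$ and $\beta_{t,i}$ have width less than $N$, so all test minors are minors of $A$.

iii) $\Rightarrow$ ii). Put $\ell_{k-1}:=0$. We show by induction on $t\ge k-1$ that $b_J$ has sign $\sigma$ for all $J\subset(\ell_t:t)$. For $t=k-1$, this concerns only $b_{[k]}$. For $t\ge k$, the set $(\ell_t:t-1)$ has at least $k$ elements and is contained in $(\ell_{t-1}:t-1)$. The $k$ further minors needed to apply Lemma~\ref{lem:append}~ii) to $v_{\ell_t},\dots,v_t$ are exactly the $\beta_{t,i}$. This completes the induction. Every $J$ with $w(J)<N$ lies in $(\ell_t:t)$ for $t=\max J$.

ii) $\Rightarrow$ i). By \eqref{eq:shift} and $M\le N$, the minor $|A_{(I,J)}|$ has sign $\sigma$ whenever $I$ or $J$ is an interval. This gives condition ii) of Theorem~\ref{thm:general}. It also gives condition i), except when $I$ and $J$ are both wrapped, and these are the corner minors.
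\end{proof}

The test is as cheap, in order of magnitude, as the sufficient test in \cite{gd}.

\begin{prop}\label{prop:cost}
For $1\le k<M\le N$, strict $k$-sign consistency of $H^g(M,N)$ can be decided with $\mathcal{O}(k^2(M+N))$ arithmetic operations and comparisons.
\end{prop}

\begin{proof}
We check the test minors in turn and stop at the first one that is zero or has the wrong sign. Consider the forms $\phi_K$ of the sequence $(v_t)$ for the sets
\[
K_i(\ell,t):=(\ell:\ell+i-1)\cup(t-k+i+2:t),\qquad i\in[k],
\]
so that $\beta_{t,i}=\phi_{K_i(\ell_t,t-1)}(v_t)$. The minor $b_{[k]}$ and the forms for $(\ell,t)=(0,k-1)$ are obtained from the determinant and inverse of $H^g(k,k)$ in $\mathcal{O}(k^3)$ operations.

If two of the forms in \eqref{eq:plucker} are known, then its three coefficients are, up to known signs, values of these forms. Provided that the coefficients are nonzero, the third form is found in $\mathcal{O}(k)$ operations. Suppose that step $t$ has been passed, and let $\ell=\ell_t$. All $b_J$ with $J\subset(\ell:t)$ are then nonzero, and we update the forms as follows.
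\begin{itemize}
\item For $i\le k-2$, obtain the form of $K_i(\ell,t)$ from those of $K_i(\ell,t-1)$ and $K_{i+1}(\ell,t-1)$. The set $K_{k-1}$ does not change.
\item If $\ell_{t+1}=\ell+1$, obtain the form of $K_i(\ell+1,t)$ from those of $K_i(\ell,t)$ and $K_{i-1}(\ell+1,t)$, successively for $i=1,\dots,k-1$. The set $K_0$ does not change.
\end{itemize}
In each case, the three sets are distinct and have $k-2$ elements in common. Hence each $t$ costs $\mathcal{O}(k^2)$ operations.

For the corner minors, put $B_i=A_{(W_i^M,W_0^N)}$ and $C_i=A_{(W_i^M,[k])}$. By \eqref{eq:shift}, their determinants are now known to have the correct strict sign. The leading principal minor of order $j\le k-1$ of $X_i:=B_i^{-1}C_i$ equals $\gamma_{ij}/|B_i|$. It thus remains to check that each $X_i$ has an LU factorization with positive pivots.

For $i=1$, this costs $\mathcal{O}(k^3)$ operations. Passing from $i$ to $i+1$ changes the same single row of $B_i$ and $C_i$. The Sherman--Morrison formula therefore gives $B_{i+1}^{-1}$ in $\mathcal{O}(k^2)$ operations, and
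\[
X_{i+1}-X_i=B_{i+1}^{-1}(C_{i+1}-B_{i+1}X_i)
\]
has rank at most one, because only that row of the last factor can be nonzero. Bennett's algorithm \cite{bennett} updates an LU factorization under a rank-one change in $\mathcal{O}(k^2)$ operations, producing the new pivots in order until one vanishes. All corner minors together thus cost $\mathcal{O}(k^3)$ operations, and $k<M$.
\end{proof}

\subsection{Size of Certificates}

Call a fixed family of $k$-minors a \emph{certificate} if every real $M\times N$ Hankel matrix on which these minors have a common strict sign is strictly $k$-sign consistent. Put $\delta:=\binom{k-1}{2}$ if $M=N$, and $\delta:=0$ otherwise. Since $\gamma_{ij}=\gamma_{ji}$ for $M=N$, Theorem~\ref{thm:main} gives a certificate with at most $\nu-\delta$ members.

\begin{thm}\label{thm:lower}
Let $2\le k<M\le N$, and assume that $M<N$ or $M=N>2k$. Then every certificate contains each corner minor, up to transposition if $M=N$, and has at least
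\[
\mu:=(k-1)M+(M+N-2k+1)-\delta
\]
members. Moreover, $\nu-\delta=\mu+(k-1)(N-k-1)<(1+N/M)\,\mu$.
\end{thm}

The proof rests on two constructions, in each of which a single prescribed minor fails.

\begin{lem}\label{lem:solid}
Let $2\le k<M\le N$ and $t_0\in(0:M+N-2k)$. There is a Hankel matrix $A\in\R^{M\times N}$ whose minor $|A_{(I,J)}|$ of order $k$ vanishes if $I$ and $J$ are intervals with $\min I+\min J=t_0$, and is positive otherwise.
\end{lem}

\begin{proof}
Write $D_j(t):=\det(g_{t+r+s})_{r,s\in[j]}$ and $D_0:=1$. Start with $g_t=t!$ for $t\le2k-3$. These are moments of a positive weight on $(0,\infty)$, so all $D_j(t)$ that they determine are positive. For $e=2k-2,\dots,M+N-2$, choose $g_e$ such that $D_k(e-2k+2)$ equals $0$ if $e-2k+2=t_0$, and $1$ otherwise. This is possible because the coefficient of $g_e$ is $D_{k-1}(e-2k+2)>0$. The new minors of lower order are again positive, as follows from the Desnanot--Jacobi identity
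\[
D_j(t)D_j(t+2)=D_j(t+1)^2+D_{j+1}(t)D_{j-1}(t+2)
\]
with $t=e-2j$, applied for $j=k-1,\dots,1$ in this order.

By Fekete's criterion, all $(k-1)$-minors of $A=H^g(M,N)$ are positive. Now apply Lemma~\ref{lem:fekete}, first to $A_{(I,:)}^\transp$ for each interval $I$, and then to $A_{(:,J)}$ for each $J\in\mathcal{I}_{N,k}$.
\end{proof}

\begin{lem}\label{lem:wrapped}
Under the assumptions of Theorem~\ref{thm:lower}, let $I_0\in\mathcal{C}_{M,k}$ and $J_0=W^N_m$ with $m\in(1:k-1)$. There is a Hankel matrix $A\in\R^{M\times N}$ whose $k$-minors all have one strict sign, except that $|A_{(I_0,J_0)}|$, and $|A_{(J_0,I_0)}|$ if $M=N$, have the opposite sign.
\end{lem}

\begin{proof}
We construct a Hankel matrix of rank $k$ whose columns $J_0$ are dependent, and then perturb it.

\emph{Step 1: A sequence with one vanishing minor.} Let $d:=N-k+1\ge 2$, $\rho>1$ and $\theta\in\Theta:=[\pi/(d+\frac12),\pi/(d-\frac12)]$. Define the distinct nodes $x_1,\dots,x_k$ by
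\[
x_l=\rho^{\,l-m}\ \ (l<m),\qquad x_m=e^{-\mathrm{i}\theta},\qquad x_{m+1}=e^{\mathrm{i}\theta},\qquad x_l=\rho^{\,l-m-1}\ \ (l>m+1).
\]
Identify $R:=\R[x]/(\prod_l(x-x_l))$ with $\R^k$ through the basis $1,\dots,x^{k-1}$, and let $u_t$ be the class of $x^t$. For $J=\{j_1<\dots<j_k\}$, we have $\Delta_J=\det(x_l^{j_r})/\det(x_l^{r-1})$. By the rearrangement inequality, the highest power of $\rho$ in each Leibniz expansion comes only from the identity and the transposition of $m$ and $m+1$. Hence, for some integer $e_J$,
\begin{equation}\label{eq:asym}
\Delta_J=\rho^{\,e_J}\left(\frac{\sin((j_{m+1}-j_m)\theta)}{\sin\theta}+o(1)\right)\qquad(\rho\to\infty),
\end{equation}
uniformly on $\Theta$. For $J\subset[N]$, we have $j_{m+1}-j_m\le d$, with equality only for $J=J_0$. For large $\rho$, all these minors except $\Delta_{J_0}$ are therefore positive on $\Theta$, while $\Delta_{J_0}$ changes sign.

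For large $\rho$, it also holds on $\Theta$ that deleting any row $l$ of the complex matrix $(x_r^{j})_{r\in(1:k),\,j\in J_0}$ leaves a matrix of rank $k-1$. To see this, delete also the first column if $l>m+1$, and the last column otherwise. If $l\notin\{m,m+1\}$, the diagonal pairs $x_m$ and $x_{m+1}$ with consecutive exponents, so the leading coefficient in $\rho$ of the determinant is $2\mathrm{i}\sin\theta$. If $l\in\{m,m+1\}$, the remaining nodes have distinct moduli, and the leading coefficient has modulus one.

Fix such a $\rho$, and fix $\theta\in\Theta$ with $\Delta_{J_0}=0$. The vectors $u_j$, $j\in J_0$, span a hyperplane $\ker\lambda$ of $R$, and any $k-1$ of them are independent. Write $\lambda(f)=\sum_l a_lf(x_l)$ with complex $a_l$. By the preceding paragraph, no $a_l$ vanishes. Thus the bilinear form $(f,f')\mapsto\lambda(ff')$ on $R$ is nondegenerate.

\emph{Step 2: The matrix of rank $k$.} Choose $s_0\in[M]$ outside $I_0$, and also outside $J_0$ if $M=N$. In the latter case, this is possible because $M>2k$. By the \emph{rotation} of a sequence of length $M$, we mean its terms with indices $s_0+1,\dots,s_0+M$ after extension with the factor $(-1)^{k-1}$. By \eqref{eq:twist}, rotation permutes the $k$-minors, and it turns $I_0$ into an interval.

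Every subset of $[M]$ that contains $s_0$ differs from $J_0$. Lemma~\ref{lem:append}~i) therefore applies to the rotation $\tilde u$ of $(u_0,\dots,u_{M-1})$. It gives $z\in R$ with
\begin{equation}\label{eq:z}
\det((\tilde u_s)_{s\in K},z)>0\qquad\text{for all $(k-1)$-sets $K$}.
\end{equation}
This condition is open and the units of $R$ are dense, so we may take $z$ to be a unit. Set $g_t:=\lambda(z^{-1}u_t)$. If $\kappa\ne0$ is the Gram determinant of $(f,f')\mapsto\lambda(z^{-1}ff')$, then
\begin{equation}\label{eq:rank}
|H^g(M,N)_{(I,J)}|=\kappa\,\Delta_I\,\Delta_J.
\end{equation}

Let $Y$ consist of the columns $J_0\setminus\{N-1\}$ of $H^g(M,N)$. Its rows are the vectors $\Phi(u_s)$, where
\[
\Phi(f):=\big(\lambda(z^{-1}fu_j)\big)_{j\in J_0\setminus\{N-1\}}.
\]
The map $\Phi:R\to\R^{k-1}$ is onto and has kernel $\R z$. Hence $\det(\Phi(f_1),\dots,\Phi(f_{k-1}))$ is a fixed nonzero multiple of $\det(f_1,\dots,f_{k-1},z)$. By \eqref{eq:z}, the rotation $\tilde Y$ of $Y$ is strictly $(k-1)$-sign consistent.

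\emph{Step 3: The perturbation.} Choose $\tilde y\in\R^M$ entry by entry, starting with $k-1$ zeros, such that all consecutive $k$-minors of $[\tilde Y\;\tilde y]$ equal $1$, except that the one corresponding to $I_0$ equals $-\eta$. For $\eta=0$, all other $k$-minors are positive by Lemma~\ref{lem:fekete}. They stay positive for a small $\eta>0$, which we fix. Undoing the rotation gives $y\in\R^M$ such that $|[Y\;y]_{(I,:)}|$ is negative for $I=I_0$ and positive otherwise.

Let $\sum_{j\in J_0}p_ju_j=0$ with $p_{N-1}=1$. Solve $\sum_{j\in J_0}p_jh_{s+j}=y_s$, $s\in[M]$, recursively for a real sequence $h$, and put $A:=H^{g+\eps h}(M,N)$. The combination of the columns $J_0$ of $A$ with the coefficients $p_j$ equals $\eps y$. Therefore,
\[
|A_{(I,J_0)}|=\eps\,|[Y\;y]_{(I,:)}|+\mathcal{O}(\eps^2).
\]
Take $\eps\neq 0$ small and of the same sign as $\kappa$. These minors then have the sign of $\kappa$, except for $I=I_0$, where the sign is opposite. By \eqref{eq:rank}, all minors with $I\ne J_0$ and $J\ne J_0$ also have the sign of $\kappa$. The case $I=J_0$ occurs only for $M=N$ and follows from the symmetry of $A$.
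\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A certificate must contain an exceptional minor of each matrix in Lemmas~\ref{lem:solid} and~\ref{lem:wrapped}. There are $M+N-2k+1$ choices of $t_0$ and $(k-1)M$ choices of $(I_0,J_0)$. The corresponding sets of exceptional minors are disjoint, apart from $\delta$ pairs that coincide by transposition. This proves the lower bound and the claim on corner minors. The formula for $\nu-\delta$ follows from \eqref{eq:nu}. The final inequality holds because $\mu>(k-1)M$ if $M<N$, and $\mu>(k-1)(N-k+1)$ if $M=N$.
\end{proof}

\begin{rem}
The condition of \cite{gd} fails to be necessary in every size with $2\le k<M\le N$. Take the nodes of Step~1 with $\theta=\pi/(d+\frac12)$ and large $\rho$, and let $g_t=\sum_lx_l^t$. Then \eqref{eq:rank} holds for all matrix sizes with some $\kappa\ne0$. By \eqref{eq:asym}, $H^g(M,N)$ is strictly $k$-sign consistent, whereas $b_{[k]}$ and $b_{W^{N+1}_m}$ have opposite strict signs.
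\end{rem}

\subsection{Non-Strict $k$-Sign Consistency of Hankel Matrices}

Theorem~\ref{thm:main} becomes false if strict signs are simply replaced by weak ones.

\begin{example}
Let $k=2$, $M=N=5$, $g_1=g_7=1$, and $g_t=0$ otherwise. All test minors are nonpositive and $b_{\{0,1\}}=-1$, but $|A_{(\{0,3\},\{1,4\})}|=1$.
\end{example}

The classical remedy is to multiply by strictly totally positive matrices close to the identity \cite{karlin}. We choose factors that preserve the Hankel structure. They come from a linear substitution in binary forms; compare \cite{mms1}. Let $S:=M+N-2$, let $L$ be the linear functional on polynomials with $L(x^t)=g_t$, and define
\[
g^\eps_t:=L\big((x+\eps)^t(1+\eps x)^{S-t}\big),\qquad t\in(0:S).
\]
The test minors of $A^\eps:=H^{g^\eps}(M,N)$ are polynomials in $\eps$. Matrices of rank less than $k$ are trivially $k$-sign consistent, so we exclude them.

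\begin{thm}\label{thm:weak}
Let $1\le k<M\le N$, and let the real matrix $A=H^g(M,N)$ have rank at least $k$. Then $A$ is $k$-sign consistent if and only if the $\nu$ test minors of $A^\eps$ are nonzero polynomials whose lowest nonzero coefficients have a common sign.
\end{thm}

\begin{proof}
If the condition holds, then Theorem~\ref{thm:main} shows that all $k$-minors of $A^\eps$ have that sign for small $\eps>0$. Since $A^0=A$, the matrix $A$ is $k$-sign consistent.

For the converse, let row $i$ of $G_n(\eps)\in\R^{n\times n}$ list the coefficients of $(x+\eps)^i(1+\eps x)^{n-1-i}$. Then $A^\eps=G_M(\eps)\,A\,G_N(\eps)^\transp$. The polynomials
\[
f_i:=(x\cosh s+\sinh s)^i(\cosh s+x\sinh s)^{n-1-i}
\]
satisfy $\partial_sf_i=if_{i-1}+(n-1-i)f_{i+1}$. Hence $(\cosh s)^{n-1}G_n(\tanh s)=e^{s\Gamma}$, where $\Gamma$ is tridiagonal with zero diagonal and positive sub- and superdiagonal.

As in \cite{schwarz}, the matrix of $k$-minors of $e^{s\Gamma}$ is $e^{s\Gamma^{[k]}}$, where $\Gamma^{[k]}$ is the additive compound. Its entry $(I,J)$ is positive if $J$ arises from $I$ by changing one element by $\pm1$, and zero otherwise. Thus $\Gamma^{[k]}$ is nonnegative and irreducible, and all $k$-minors of $G_n(\eps)$ are positive for $0<\eps<1$.

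Now let $A$ be $k$-sign consistent. It has a nonzero $k$-minor, of sign $\sigma$ say. By the Cauchy--Binet formula, all $k$-minors of $A^\eps$ have the strict sign $\sigma$ for $0<\eps<1$. Their lowest nonzero coefficients therefore have sign $\sigma$.
\end{proof}

\begin{rem}
For integer data with $-B\le g_t\le B$, one value of $\eps$ suffices. The coefficients of each test minor are integers whose absolute values sum to at most $C:=k!\,(2^SB)^k$. At $\eps=1/(C+1)$, the lowest nonzero term therefore determines the sign. Theorem~\ref{thm:weak} then amounts to one run of the strict test, on rational numbers of polynomial bit length.
\end{rem}

\subsection{Toeplitz and Circulant Matrices}

Reversing the order of the columns multiplies all $k$-minors by $(-1)^{k(k-1)/2}$ and exchanges Toeplitz and Hankel matrices. Theorems~\ref{thm:main}--\ref{thm:weak} and Proposition~\ref{prop:cost} therefore carry over to Toeplitz matrices. Under the following periodicity, the corner minors impose no additional condition, and no deformation appears in the statement.

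\begin{cor}\label{cor:circ}
Let $1\le k\le T$, let $g\in\R^\Z$ satisfy $g_{t+T}=(-1)^{k-1}g_t$, and let $C=(g_{i-j})_{i,j\in[T]}$. Thus $C$ is circulant for odd $k$ and skew-circulant for even $k$. Then $C$ is (strictly) $k$-sign consistent if and only if $C_{([k],:)}$ is (strictly) $k$-sign consistent.
\end{cor}

\begin{proof}
Only sufficiency for $k<T$ needs a proof. After reversing the columns and shifting $g$, we may replace $C$ by $A=H^g(T,T)$. Define $v_t$ and $b_J$ for all integer indices. We apply \eqref{eq:twist} to $(v_t)$ and to the rows of $A_{(:,J)}$, and obtain
\[
b_J=b_{J\bmod T}\quad\text{if } w(J)<T,\qquad |A_{(I,J)}|=b_{J+s}\quad\text{if } I=(s:s+k-1)\bmod T.
\]
Every minor in Theorem~\ref{thm:main}~ii) thus equals a minor of the first $k$ rows. This proves the strict case.

For the non-strict case, suppose first that the first $k$ rows are dependent. By periodicity, $g$ then satisfies a linear recurrence of order less than $k$ on all of $\Z$. Hence $A$ has rank less than $k$, and we are done.

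Otherwise, the vector $(b_J)_{J\in\mathcal{I}_{T,k}}$ is nonzero and of one weak sign. Define $(E_\eps g)_t:=g_t+\eps g_{t+1}$ for $\eps>0$. This preserves the periodicity, and by multilinearity,
\[
b_J(E_\eps g)=\sum_{e\in\{0,1\}^k}\eps^{\,e_1+\dots+e_k}\det(v_{j_1+e_1},\dots,v_{j_k+e_k}).
\]
The indices in each term are weakly increasing and differ by at most $T$. The determinant vanishes if two of them are congruent modulo $T$, and otherwise it equals some $b_{J'}$ with $J'\in\mathcal{I}_{T,k}$. Thus $E_\eps$ acts on $(b_J)$ by a nonnegative matrix $Q$ with positive diagonal. Moreover, $Q_{JJ'}>0$ whenever $J'$ arises from $J$ by advancing one element by one step modulo $T$ to a free position.

Such moves can gather any $k$-set into a cyclic interval, rotate that interval, and spread it into any other $k$-set. Hence $Q$ is irreducible, and $Q^r$ has positive entries for some $r$ that does not depend on $\eps$. By the strict case, the $T\times T$ Hankel matrix of $E_\eps^rg$ is strictly $k$-sign consistent, with a sign independent of $\eps$. Letting $\eps\to0$ completes the proof.
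\end{proof}

\section{Conclusion}\label{sec:conclusion}

For real Hankel and Toeplitz matrices with $k<M\le N$, strict $k$-sign consistency can be decided exactly at the order of cost of the sufficient certificate in \cite{gd}. The minors of the reshaped matrix that span more than $N$ columns are dropped, and $(k-1)^2$ corner minors take their place. For rank at least $k$, the same minors decide the non-strict property along a deformation. For circulant matrices and odd $k$, the first $k$ rows decide both properties.

Several questions remain open. Our bounds on the size of a certificate differ by $(k-1)(N-k-1)$, and the lower bound does not cover square matrices with $N\le2k$. The complexity bound of Proposition~\ref{prop:cost} concerns only the strict property. A non-strict test of the same cost that avoids the deformation would be useful for the variation bounding systems studied in \cite{grussler,grt}.

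\begin{thebibliography}{99}

\bibitem{bennett} J.~M. Bennett. Triangular factors of modified matrices. \emph{Numer. Math.} 7 (1965), 217--221.

\bibitem{bd} D.~Bump and P.~Diaconis. Toeplitz minors. \emph{J. Combin. Theory Ser. A} 97 (2002), 252--271.

\bibitem{grussler} C.~Grussler. On discrete-time periodic monotonicity preserving systems. arXiv:2503.23520.

\bibitem{gd} C.~Grussler and T.~Damm. Efficient $k$-sign consistency verification of Hankel matrices via Schur polynomials. arXiv:2602.08122.

\bibitem{grt} C.~Grussler, C.~Roth and K.~Tong. On system operators with variation bounding properties. arXiv:2409.20275.

\bibitem{karlin} S.~Karlin. \emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.

\bibitem{mms1} P.~Macias Marques, C.~McDaniel and A.~Seceleanu. Higher Lorentzian polynomials, higher Hessians, and the Hodge--Riemann relations for graded oriented Artinian Gorenstein algebras in codimension two. \emph{Int. Math. Res. Not.} 2025, no.~13. arXiv:2208.05653.

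\bibitem{mms2} P.~Macias Marques, C.~McDaniel and A.~Seceleanu. Corrigendum to \cite{mms1}. arXiv:2602.09976.

\bibitem{pena} J.~M. Pe\~na. Matrices with sign consistency of a given order. \emph{SIAM J. Matrix Anal. Appl.} 16 (1995), 1100--1106.

\bibitem{pinkus} A.~Pinkus. \emph{Totally Positive Matrices}. Cambridge University Press, 2009.

\bibitem{postnikov} A.~Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764.

\bibitem{schwarz} B.~Schwarz. Totally positive differential systems. \emph{Pacific J. Math.} 32 (1970), 203--229.

\bibitem{weiss} E.~Weiss and M.~Margaliot. A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincar\'e--Bendixson property. arXiv:1902.01630.

\bibitem{xie} W.~Xie. Critical exponents and spectral functions of totally nonnegative matrices. arXiv:2611.28051.

\end{thebibliography}

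\end{document}
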